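# A NOTE ON THE LOCAL ASYMPTOTICALLY MINIMAX RATE FOR ESTIMATING A CROSSING POINT FROM REPORTED CUTOFFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $K$ independent studies of the same two populations, with common sample sizes of order $n$, reports only its empirical Youden cutoff. Suppose that the two densities cross once, transversally, and are positive near the crossing. If they are Lipschitz there, $K\to\infty$ and $K\le n^\kappa$ for some $\kappa<2/3$, the local asymptotically minimax rate for estimating the crossing point from the reports is shown to be $n^{-1/3}K^{-1/4}$. The mean of the reports stays at $n^{-1/3}$ in the worst case. For distribution functions of Hölder order $\gamma>2$ and $K\asymp n^\kappa$, $0<\kappa<2/3$, the rate is the larger of $n^{-1/3}K^{-1/2}$ and $(n^{4/3}K)^{-(\gamma-1)/(2\gamma)}$.

**Keywords.** Cube root asymptotics, divide and conquer, Hölder continuity, meta-analysis, Youden index.

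## 1. Introduction

A continuous marker has distribution function $F$ and density $f$ among healthy subjects, and $G$ and $g$ among diseased subjects. When values above $x$ are called positive, sensitivity plus specificity equals $1+F(x)-G(x)$. The cutoff of Youden (1950) maximizes this sum. We assume:

(A1) There is a point $\theta$ with $f\ge g$ to its left and $f\le g$ to its right.

The crossing point $\theta$ is then the optimal cutoff. On a compact interval $J$ with $\theta$ in its interior we also assume:

(A2) $F$ and $G$ are Hölder continuous of order $\gamma\ge2$, and $f$ and $g$ are positive.

(A3) $(f-g)'$ is bounded above by a negative constant, almost everywhere.

Thus $\gamma=2$ means Lipschitz densities.

A study consists of independent samples $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$, with $m/n\to\lambda\in(0,\infty)$. Its empirical cutoff $\hat\theta$ is the smallest $X_i$ that maximizes the difference $F_m-G_n$ of the empirical distribution functions over $X_1,\dots,X_m$. Published studies often give this cutoff without the individual data; see Rücker and Schumacher (2010). Our data will be the cutoffs $\hat\theta_1,\dots,\hat\theta_K$ of $K$ independent studies with the same $F,G,m,n$.

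Hsieh and Turnbull (1993) show that the local asymptotically minimax rate for one complete study is $n^{-(\gamma-1)/(2\gamma-1)}$. The empirical cutoff has the cube root behavior of Chernoff (1964) and Kim and Pollard (1990), so its rate is optimal when $\gamma=2$. Merkl and Mohammadi (2007) give lower bounds for error probabilities on the cube root scale, again for complete data.

Banerjee, Durot and Sen (2019) study the average of $K$ cube root estimators in isotonic regression. For the inverse regression function, averaging gains a factor $K^{-1/2}$ at a fixed smooth model, for $K$ up to order $n^{1/3}$. Its maximal risk, however, is of larger order than that of the complete-data estimator. Shi, Lu and Song (2018) treat averages of general cube root M-estimators. Banerjee and Durot (2019) restore uniformity by having each subsample send binned data instead. We know of no earlier lower bound over all functions of the separate estimates. Nor do we know of an earlier such function that improves uniformly on the order $n^{-1/3}$ in the Lipschitz case.

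The next section supplies both. For $\gamma=2$, $K\to\infty$ and $K\le n^\kappa$ with $\kappa<2/3$, the worst-case rates are:

| Procedure | Rate |
|---|---|
| Mean of the $K$ cutoffs | $n^{-1/3}$ |
| Best function of the $K$ cutoffs | $n^{-1/3}K^{-1/4}$ |
| Best use of all individual data | $n^{-1/3}K^{-1/3}$ |

The first two rows are proved here. The third is the Hsieh–Turnbull rate.

The exponent $1/4$ arises as follows. A perturbation of $f$ on a window of length $hn^{-1/3}$, $h<1$, matters only to those studies whose cutoff can fall in the window. These form a fraction of order $h$, so the Fisher information loses a factor $h$. Conversely, the density of the cutoff responds to a change in $F-G$ like a derivative of order $1/2$. Our estimator inverts this response.

Its first stage uses the duality between expected maxima and choice probabilities known in discrete choice theory (Hotz and Miller (1993), Berthet et al. (2020)). For a parabolic drift, the product form of the density and the jump rates used in Lemma 1 go back to Groeneboom (1989). Han and Kato (2022) give Berry–Esseen bounds for isotonic regression that are related to Lemma 3.

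## 2. The optimal convergence rate.

Let $\alpha$ be the largest integer below $\gamma$, and put

$$\|Q\|_\gamma=\sum_{j=0}^{\alpha}\sup_J|Q^{(j)}|+\sup_{x\ne y\in J}\frac{|Q^{(\alpha)}(x)-Q^{(\alpha)}(y)|}{|x-y|^{\gamma-\alpha}}.$$

Fix $(F_0,G_0)$ satisfying (A1)–(A3), with crossing point $\theta_0$. Let $V$ consist of the pairs with densities that satisfy (A1), $\|F-F_0\|_\gamma<\delta$ and $\|G-G_0\|_\gamma<\delta$. We take $\delta>0$ so small that, uniformly over $V$, the densities are bounded away from zero on $J$, (A3) holds, and $\theta$ stays away from the ends of $J$. Write $\bar\theta$ for the mean of the reported cutoffs, and

$$r_n=\max\Big\{n^{-1/3}K^{-1/2},\ (n^{4/3}K)^{-\frac{\gamma-1}{2\gamma}}\Big\}.\tag{1}$$

The first term is the larger one when $K\le n^{2(\gamma-2)/3}$.

**Theorem.** Let $\gamma\ge2$ and $K=K_n\to\infty$.

(i) If $K\le n^2$, then for every $C_0>0$,

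$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{(F,G)\in V}P(|T_n-\theta|\ge C_0r_n)>0.$$

Here $T_n$ may use each study's cutoff, together with its empirical sensitivity and specificity at that cutoff.

(ii) Let $0<\kappa<2/3$. Suppose that $K\asymp n^\kappa$, or that $\gamma=2$ and $K\le n^\kappa$. There is an estimator $T_n$, constructed for $V$ and using only the cutoffs, such that

$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{(F,G)\in V}P(|T_n-\theta|>Cr_n)=0.$$

If $\kappa\le2(\gamma-2)/3$, one may take $T_n=\bar\theta$.

(iii) In the other cases of (ii), $r_n=o(n^{-(\gamma-1)/3})$, whereas for some $c>0$,

$$\sup_{(F,G)\in V}P\big(|\bar\theta-\theta|\ge cn^{-(\gamma-1)/3}\big)\to1.$$

For $K\asymp n^\kappa$, the rate (1) equals the complete-data rate $(Kn)^{-(\gamma-1)/(2\gamma-1)}$ when $\kappa=2(\gamma-2)/3$, and is polynomially slower otherwise. We do not claim that (i) is sharp for $K\ge n^{2/3}$.

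The proof occupies the rest of the note. Positive constants $c,C$ may change from line to line and are uniform over the classes considered.

### 2.1. The location of a Brownian maximum.

For $A\ge1$, let $\mathcal M$ be the convex set of functions on $\mathbb R$ with Lipschitz derivative such that

$$M(0)=0,\qquad |M'(0)|\le A,\qquad -A\le M''\le-1/A\ \text{ a.e.}$$

The mode $\vartheta_M$ lies in $[-A^2,A^2]$. Let $W$ be a standard two-sided Brownian motion, $Z=W+M$, and $\tau_M$ the almost surely unique maximizer of $Z$. Put

$$w_M(t)=\exp\Big(-\tfrac12\Big|\int_0^tM'^2\Big|\Big),\quad \Phi_+(t)=\tfrac12\int_t^\infty(M'\vee0)^2,\quad \Phi_-(t)=\tfrac12\int_{-\infty}^t(M'\wedge0)^2.$$

Then $w_M\asymp e^{-\Phi_+-\Phi_-}$ and $w_M(t)\le Ce^{-c|t|^3}$. The symbol $\Omega(t)$ stands for $\exp\{C(1+t^2)\}$, with $C$ allowed to change. Over a bounded distance, $w_M$ and $e^{-\Phi_\pm}$ vary by at most a factor $\Omega$.

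Let $H_+(t,\cdot)$ be the distribution function of $\sup_{u\ge t}Z(u)-Z(t)$, and define $H_-$ likewise with $u\le t$. For a pair $(s,t)$, write $\nabla\phi=\phi(t)-\phi(s)$.

**Lemma 1.** (a) $H_\pm(t,\cdot)$ has a density bounded at $z>0$ by $\Omega(t)\exp\{-\Phi_\pm(t)+C(1+|t|)z\}$.

(b) $\tau_M$ has a density $p_M$ with $w_M/\Omega\le p_M\le\Omega w_M$ and $|(\log p_M)'(t)|\le C(1+t^2)$.

(c) Let $M_0,M_1\in\mathcal M$, $\phi=M_1-M_0$ and $M_v=M_0+v\phi$. There is a kernel $q_v(s,t)\ge0$ such that

$$\int\psi\,(p_{M_{v_1}}-p_{M_{v_0}})=\int_{v_0}^{v_1}\iint_{s<t}\nabla\phi\,\nabla\psi\;q_v(s,t)\,ds\,dt\,dv\tag{2}$$

for $0\le v_0<v_1\le1$ and all locally Lipschitz $\psi$ with polynomially bounded derivative. It satisfies

$$q_v(s,t)=\frac{p_{M_v}(s)}{\sqrt{2\pi}\,(t-s)^{3/2}}\exp\{O((1+s^2)(t-s))\}\qquad(t-s\le4),\tag{3}$$

$$q_v(s,t)\le\Omega(s)\Omega(t)\,(t-s)^{-3/2}\min\{w_{M_v}(s),w_{M_v}(t)\}.\tag{4}$$

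**Proof.** We use Prékopa's (1973) theorem that marginals of log-concave functions are log-concave. It implies that the probability of countably many inequalities, jointly affine in $W$ and a parameter, is log-concave in the parameter. By symmetry we treat only the sign $+$. Put $B=C(1+|t|)$.

*Step 1: the supremum.* We claim that

$$H_+(t,z)\le z\,\Omega(t)e^{-\Phi_+(t)+Bz}\ \ (z>0),\qquad H_+(t,z)\ge z\,e^{-\Phi_+(t)}/\Omega(t)\ \ (z\le1).\tag{5}$$

For the upper bound, change the drift from $M'$ to $M'\wedge0$. The likelihood ratio is $\exp\{\int_t^\infty(M'\vee0)\,dZ-\Phi_+(t)\}$. Since $M'\vee0$ decreases to zero, integration by parts bounds the integral by $Bz$ on the event considered. A Brownian motion with drift $-B$ stays below $z$ for unit time with probability at most $CBz$.

For the lower bound, put $t'=\max(t,A^2+1)+1$. Require $Z-Z(t)$ to stay in $(-3,z)$ on $[t,t']$ and to end below $-1$. Without drift this has probability at least $cze^{-C(t'-t)}$. Integration by parts shows that the likelihood ratio on this event is at least $e^{-\Phi_+(t)}/\Omega(t)$. After $t'$ the drift is at most $-1/A$, so the path stays below $Z(t)$ with probability at least $c$.

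Log-concavity in $z$ and (5), applied at $z\wedge1$ and half this value, give $\partial_z\log H_+\le C(1+t^2)/(z\wedge1)$. This proves (a).

*Step 2: a lattice.* Let $\Delta=1/N$, and let $P_\pm(t)$ be the probability that $Z(t\pm j\Delta)<Z(t)$ for all $j\ge1$. The maximizer $\tau^\Delta$ of $Z$ over $\Delta\mathbb Z$ equals a lattice point $t$ with probability $P_-(t)P_+(t)$. We claim that

$$\sqrt\Delta\,e^{-\Phi_+(t)}/\Omega(t)\le P_+(t)\le\sqrt\Delta\,e^{-\Phi_+(t)}\Omega(t).\tag{6}$$

For the lower bound, require the first step to be below $-\sqrt\Delta$ and apply (5).

For the upper bound, use the change of measure of Step 1, with summation by parts. It remains to bound the probability $\pi_N$ that a Gaussian walk with drift $-B$ stays negative for $N$ steps. By time reversal, each of the times $0,\dots,N-1$ is a new minimum of the walk with probability at least $\pi_N$. The following step then lowers the minimum by at least $c\sqrt\Delta$ on average. Hence $cN\pi_N\sqrt\Delta\le E\max_{0\le u\le1}|W(u)-Bu|\le CB$, which proves (6).

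Let $P(y)$ be $P_+(t)$ computed with $M(u)-yu$ in place of $M(u)$. The bounds on $M''$ give $P(0)\le P_+(t+r)\le P(Ar)$ for $r>0$. Since $P$ is log-concave, (6) yields

$$0\le\log\frac{P_+(t+r)}{P_+(t)}\le Ar\log\frac{P(0)}{P(-1)}\le Cr(1+t^2).$$

Also $\tau^\Delta\to\tau_M$ almost surely. By the Arzelà–Ascoli theorem, $P_-P_+/\Delta$ therefore converges locally uniformly to a density of $\tau_M$ satisfying (b).

*Step 3: ties.* Let $s<t$ be lattice points with $t-s=k\Delta$. Let $q^\Delta(s,t)$ be the density of $Z(t)-Z(s)$ at zero, multiplied by the conditional probability, given this tie, that all other lattice values are smaller. By independence of increments,

$$q^\Delta(s,t)=P_-(s)\,Q(s,t)\,P_+(t),$$

where $Q$ is the same quantity for the interval $[s,t]$ alone. Without drift, cyclic exchangeability makes the conditional probability $1/k$. In that case $Q$ equals $Q_0=\Delta(2\pi)^{-1/2}(t-s)^{-3/2}$.

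Let $\mu_1\ge\dots\ge\mu_k$ be the averages of $M'$ over the $k$ cells, and let $S_j=Z(s+j\Delta)-Z(s)$. On paths with $S_j\le0=S_k$, the likelihood ratio is

$$\exp\Big\{\sum_{j<k}(\mu_j-\mu_{j+1})S_j-\tfrac\Delta2\sum_j\mu_j^2\Big\}\le\exp\Big\{-\tfrac\Delta2\sum_j\mu_j^2\Big\}.$$

Thus $Q\le Q_0$ and $Q\le Q_0\Omega(s)\Omega(t)\exp(-\frac12\int_s^tM'^2)$. Together with (6), this gives (4) for $q^\Delta/\Delta^2$.

For a lower bound on $Q$, note that $M(u)$ exceeds its chord over $[s,t]$ by at most $A(u-s)(t-u)/2$. For a standard Brownian bridge $b$, put

$$\beta(y)=P\{b(x)+yx(1-x)<0\ \text{ for }x=1/k,\dots,(k-1)/k\}.$$

This function is log-concave and $\beta(0)=1/k$. The covariances of $b$ are nonnegative. By Slepian's (1962) inequality, $\beta(y)$ is therefore at least the product of the corresponding probabilities for $x\le1/2$ and $x>1/2$. Writing $b(x)=(1-x)W(x/(1-x))$, each factor is at least

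$$P\{W(u)+yu<0\text{ on }[1/k,1]\}\ge c_y\,k^{-1/2}.$$

So $\beta(4A)\ge c/k$, and log-concavity gives $\beta(y)\ge e^{-Cy}/k$ for $0\le y\le4A$.

For $t-s\le4$, take $y=A(t-s)^{3/2}/2$ and include the Gaussian density factor $\exp\{-(\nabla M)^2/(2(t-s))\}$. We obtain $Q\ge Q_0\exp\{-C(1+s^2)(t-s)\}$. By Step 2, (3) holds for $q^\Delta/\Delta^2$, with $P_-P_+/\Delta$ in place of $p_M$.

*Step 4: the identity.* As $v$ increases, the lattice maximizer of $W+M_v$ changes finitely often. Almost surely each change is a two-way tie, after which the point with larger $\phi$ wins. Conditioning on $W(t)-W(s)$ shows that $s$ and $t$ tie for the maximum at some $v\in[v_0,v_1]$ with probability $|\nabla\phi|\int_{v_0}^{v_1}q_v^\Delta(s,t)\,dv$. Summing the changes in $\psi$ gives

$$E\psi(\tau^\Delta_{v_1})-E\psi(\tau^\Delta_{v_0})=\int_{v_0}^{v_1}\sum_{s<t}\nabla\phi\,\nabla\psi\;q_v^\Delta(s,t)\,dv.$$

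Regard $(t-s)^{3/2}q_v^\Delta(s,t)/\Delta^2$ as a step function in $(s,t)$. By (4) it is at most $Ce^{-c(|s|^3+|t|^3)}$, which also justifies the summation. A weak-star subsequential limit in $(v,s,t)$ gives (2)–(4). ∎

### 2.2. The distribution of a reported cutoff.

For $(F,G)\in V$, put $\sigma^2=(n/m)f(\theta)+g(\theta)$ and $\hat t=n^{1/3}(\hat\theta-\theta)$. For $|t|\le\log n$, define

$$M(t)=\sigma^{-1}n^{2/3}\{(F-G)(\theta+tn^{-1/3})-(F-G)(\theta)\}.$$

Continue $M$ with constant second derivative on each side, keeping $M''$ continuous if $\gamma>2$ and taking $M''=-1$ if $\gamma=2$. For a suitable $A$, we have $M\in\mathcal M$ and $\vartheta_M=0$. If $\gamma\le3$, then also, almost everywhere,

$$|M''(t)-M''(s)|\le Ad_n|t-s|^{\gamma-2},\qquad d_n=n^{-(\gamma-2)/3}.\tag{7}$$

Let $e_n=n^{-1/3}\log^4n$, and define the time changes

$$\Lambda_1(t)=\frac{n^{4/3}}{\sigma^2m}\{F(\theta+tn^{-1/3})-F(\theta)\},\quad \Lambda_2(t)=\frac{n^{1/3}}{\sigma^2}\{G(\theta+tn^{-1/3})-G(\theta)\}.$$

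Their sum $\Lambda$ satisfies $\Lambda'(t)=1+O(n^{-1/3}|t|)$.

**Lemma 2.** There are independent Brownian motions $W_1,W_2$, and a Brownian motion $W$ with $W\circ\Lambda=W_1\circ\Lambda_1-W_2\circ\Lambda_2$ on $|t|\le\log n$, such that the following hold outside an event of probability $O(n^{-10})$.

- On $|t|\le\log n$, the increments of $F_m-F$ and $G_n-G$ from $\theta$, rescaled as in the definition of $M$, are within $e_n$ of $W_1\circ\Lambda_1$ and $W_2\circ\Lambda_2$.
- $|\hat t|\le\frac12\log n$, and $Z=W+M$ satisfies $Z(\Lambda(\hat t))\ge\max Z-e_n$.

In particular,

$$P(|\hat t|>u)\le Ce^{-cu^3}+Cn^{-10}.\tag{8}$$

**Proof.** By Komlós, Major and Tusnády (1975), $F_m-F$ can be coupled with $m^{-1/2}b(F)$, for a Brownian bridge $b$, with uniform error $C(\log n)/n$ except with probability $O(n^{-10})$. The same holds for the second sample.

On an interval of length $l$, the increments of a bridge can be represented as $W(x)-(x/l)(1-\sqrt{1-l})W(l)$, as a covariance calculation shows. Here $l=O(n^{-1/3}\log n)$. After rescaling, the total error is $O(n^{-1/3}\log^2n)$ outside an event of the permitted probability. Replacing $M(t)$ by $M(\Lambda(t))$ adds $O(n^{-1/3}\log^3n)$.

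On $J$, the function $F-G$ falls below its maximum by at least $c(x-\theta)^2$. Outside $J$ it does so by at least $c$, by (A1). With the permitted exceptional probability, the random increments from $\theta$ are $O((|x-\theta|\log n/n)^{1/2})$ for $|x-\theta|\ge n^{-1/3}$. Hence $|\hat t|\le C(\log n)^{1/3}$.

Finally, $P(\sup_{|s|\ge u}Z(s)\ge-1)\le Ce^{-cu^3}$. This localizes $\tau_M$, gives the second assertion, and implies (8). ∎

**Lemma 3.** For $|t|\le\frac12\log n$ and every interval $I\subset[t-1,t+1]$,

$$\Big|P(\hat t\in I)-\int_Ip_M\Big|\le\Omega(t)w_M(t)\,e_n(|I|^{1/2}+e_n)+Cn^{-10}.$$

**Proof.** Let $I'=\Lambda(I)$. Outside the exceptional event of Lemma 2, the events $\{\hat t\in I\}$ and $\{\tau_M\in I'\}$ can differ only if

$$\Big|\sup_{I'}Z-\sup_{\mathbb R\setminus I'}Z\Big|\le e_n.$$

Condition on the increments of $Z$ in $I'$, and let $\Gamma$ be its oscillation there. The two outside suprema, measured from the endpoint values, are independent and have distribution functions $H_-$ and $H_+$. The displayed event requires one of them to fall in a specified interval of length $2e_n$, and both to be at most $\Gamma+e_n$. By Lemma 1(a), its conditional probability is at most

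$$\Omega(t)w_M(t)\,e_n(\Gamma+e_n)e^{C(1+|t|)\Gamma}.$$

Now $\Gamma$ is at most the oscillation of $W$ plus $C(1+|t|)|I|$. Taking expectations gives the stated bound with $\int_{I'}p_M$ in place of $\int_Ip_M$. By Lemma 1(b) and a change of variable, these integrals differ by at most $\Omega(t)w_M(t)e_n|I|$. ∎

### 2.3. The lower bound.

We prove (i). Let $u$ be smooth, even and supported in $[-1,1]$, with $u(0)=1$ and $\int u=0$. Keep $G_0$ fixed and put

$$f_\xi=f_0+\xi u_n,\qquad u_n(x)=\eta\,u\Big(\frac{x-\theta_0}{b}\Big),\qquad \eta=C_1r_n,\quad b=C_2\eta^{1/(\gamma-1)},$$

for $0\le\xi\le1$. For large $C_2$, all these pairs eventually lie in $V$. Their crossing points are within $O(n^{-1/3})$ of $\theta_0$. For large $C_1$, the crossing points at $\xi=0$ and $\xi=1$ differ by at least $2C_0r_n$.

Let $R=(\hat\theta,F_m(\hat\theta),G_n(\hat\theta))$ be the report of one study. Its Fisher information is $\mathcal I(\xi)=E[E(S\mid R)^2]$, where $S=\sum_iu_n(X_i)/f_\xi(X_i)$. With $h=n^{1/3}b$, we shall show that

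$$\mathcal I(\xi)\le Cn^{2/3}\eta^2\min(1,h)^2.\tag{9}$$

By (1), the right side is at most $C/K$. The squared Hellinger distance between the laws of $R$ at $\xi=0$ and $\xi=1$ is then at most $C/K$. The Hellinger affinity for $K$ reports is at least $(1-C/K)^K$, which is bounded away from zero. The two-point testing bound gives (i).

To prove (9), first consider any score $S$ of the above form, with $u_n$ replaced by a function of integral zero supported in an interval $I$. Let $\mathcal G$ be generated by all the $Y_j$ and by the $X_i$ outside $I$, with their indices. Let $B=\{\hat\theta\in I\}$.

We have $E(S\mid\mathcal G)=0$, and on $B^c$ the report coincides with a $\mathcal G$-measurable variable. Consequently, on $B^c$,

$$E(S\mid R,\mathcal G)=-\frac{\operatorname{Cov}(S,1_B\mid\mathcal G)}{P(B^c\mid\mathcal G)}.$$

The inequalities of Jensen and Cauchy–Schwarz now give

$$E[E(S\mid R)^2]\le E\big[\{S^2+E(S^2\mid\mathcal G)\}1_B\big].\tag{10}$$

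*The case $h\le1$.* Take $I=[\theta_0-b,\theta_0+b]$. In local coordinates it has length $2h$ and lies in a bounded region. Since $K\le n^2$, we have $h\ge cn^{-1/2}\ge e_n^2$.

Let $\Gamma_1$ and $\Gamma$ be the oscillations of $W_1\circ\Lambda_1$ and $Z\circ\Lambda$ over this interval. The function $u_n/f_\xi$ has total variation $O(\eta)$. Outside the exceptional event of Lemma 2, integration by parts therefore gives

$$|S|\le Cn^{1/3}\eta(\Gamma_1+e_n).$$

Outside that event, $B$ also forces both outside suprema of $Z$, measured from the endpoint values, to be at most $\Gamma+e_n$. Given the Brownian increments inside the interval, this has probability at most $C(\Gamma+e_n)^2$, by Lemma 1(a). Hence

$$P(B)\le Ch,\qquad E[S^21_B]\le Cn^{2/3}\eta^2h^2.$$

The exceptional event is negligible here because $|S|\le Cn\eta$.

Moreover, $E(S^2\mid\mathcal G)\le C\eta^2\#\{i:X_i\in I\}$, and this count is at most $Cn^{2/3}h$ except with probability $O(n^{-10})$. Thus (10) gives (9).

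*The case $h>1$.* The compactly supported primitive $U$ of $u_n$ satisfies $|U(x)|\le C\eta|x-\theta_0|$. Choose a smooth dyadic partition of unity $(\chi_j)_{j\in\mathbb Z}$ with $|\chi_j'|\le C2^{-|j|}n^{1/3}$. Here $\chi_0$ is supported in $|x-\theta_0|\le2n^{-1/3}$. For $j\ne0$, $\chi_j$ is supported in an interval $I_j$ whose length and distance from $\theta_0$ are of order $2^{|j|}n^{-1/3}$.

The functions $(U\chi_j)'$ sum to $u_n$, have integral zero, and are $O(\eta)$. Their scores satisfy $ES_j^4\le C\eta^4(2^{|j|}n^{2/3})^2$. By (10), the Cauchy–Schwarz inequality and (8),

$$\mathcal I(\xi)^{1/2}\le Cn^{1/3}\eta\sum_j2^{|j|/2}\big(e^{-c8^{|j|}}+n^{-10}\big)^{1/4}\le Cn^{1/3}\eta,$$

since only indices with $2^{|j|}\le Cn^{1/3}$ occur. This proves (9) and part (i).

### 2.4. The mean of the cutoffs.

From now on the assumptions of (ii) hold. Put

$$\epsilon=K^{-1/2},\qquad \rho=\lceil(\log K)^{2/5}\rceil,$$

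and note that $e_n\le\epsilon$. By (8), all reports have $|\hat t|\le\rho$ with probability tending to one. Integrating by parts on unit intervals and using Lemma 3, we find

$$E[\hat t\,1\{|\hat t|\le\rho\}]=E\tau_M+O(\epsilon).$$

The truncated second moment is bounded. Hence, uniformly over $V$,

$$n^{1/3}(\bar\theta-\theta)=E\tau_M+O_P(\epsilon).\tag{11}$$

Suppose that $\kappa\le2(\gamma-2)/3$. Since $\kappa<2/3$, we may replace $\gamma$ by $\gamma\wedge3$, and then $d_n=O(\epsilon)$. Apply (2) with $\psi(t)=t$ to $M$ and the parabola $M''(0)t^2/2$, whose maximizer has mean zero. By (4) and (7), $|E\tau_M|\le Cd_n$. This proves (ii) in this case.

In the remaining cases, $\gamma<3$ and $\epsilon=o(d_n)$. Add to $f_0$ the function

$$c_0n^{-(\gamma-1)/3}u(n^{1/3}(x-\theta_0)),$$

where now $u\ge0$ is a nonzero smooth function supported in $[1,2]$. Remove the added mass with a multiple of a fixed smooth bump in $J$, away from $\theta_0$. For small $c_0$ the new pair lies in $V$ and has the same $\theta$ and $\sigma$.

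Its drift differs from the old one by a nondecreasing function $\phi$, with $\phi'=c_0\sigma^{-1}d_nu$. By (2) and (3) with $\psi(t)=t$, the two values of $E\tau_M$ differ by at least $cd_n$. One of them is therefore at least $cd_n/2$ in absolute value, and (11) proves (iii).

### 2.5. An estimator that attains the bound.

It remains to prove (ii) in the cases covered by (iii). Let $h$ be a power of two with $d_nh^\gamma\asymp\epsilon$. Then

$$c\epsilon^{1/2}\le h\le K^{-c},\qquad r_n\asymp n^{-1/3}\epsilon/h.$$

Write $L$ for factors of the form $\exp(C\rho^2)=K^{o(1)}$.

*Step 1: centering.* Divide the reports into three groups of nearly equal size. Let $x_0$ be a median of the first group. By (8), $|x_0-\theta|\le Cn^{-1/3}$ with probability tending to one. Condition on such an $x_0$, move the origin of the local coordinates there, and normalize again so that $M(0)=0$.

After enlarging $A$, the true drift belongs to the set $\mathcal M_n$ of functions in $\mathcal M$ satisfying (7). This set is convex and compact for locally uniform convergence. Our target is $\vartheta_M=n^{1/3}(\theta-x_0)$.

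Let $\hat P_1,\hat P_2$ be the empirical measures of the other two groups in these coordinates, and put $\nu_i=\hat P_i-p_M\,dt$. Lemmas 1(b) and 3 bound their variances and biases, and give

$$E\,\nu_i(I)^2\le\{\epsilon^2\Omega(t)w_M(t)+n^{-8}\}(|I|+\epsilon^2)\tag{12}$$

for intervals $I\subset[t-1,t+1]$ with $|t|\le\rho$.

*Step 2: a pilot estimate.* Put $\Psi(M)=E\max(W+M)$, and define

$$\hat M=\operatorname*{argmax}_{M^*\in\mathcal M_n}\Big\{\int M^*\,d\hat P_1-\Psi(M^*)\Big\}.$$

The function $\Psi$ is continuous, and its derivative in direction $\phi$ is $\int\phi\,p_M$. By (2) it is strictly convex, so $\hat M$ is unique and measurable. With $\phi=\hat M-M$, the first-order condition gives

$$D:=\int\phi\,(p_{\hat M}-p_M)\le\int\phi\,d\nu_1.\tag{13}$$

Use Lemma 1(c) with $M_0=M$ and $M_1=\hat M$, and put $\bar w=\int_0^1w_{M_v}\,dv$. This weight decreases away from the origin. Also $\bar w\ge cw_M/(1+|t|)^3$, because $|\partial_v\log w_{M_v}|\le C(1+|t|)^3$.

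Let $I_j=(j,j+1]$, $\bar\phi=\int_0^1\phi$, and

$$N_j^2=\int_{I_j}(\phi-\bar\phi)^2+\iint_{I_j\times I_j}\frac{(\nabla\phi)^2}{|t-s|^{3/2}}.$$

Then

$$\bar w(j)N_j^2\le LD\qquad(|j|\le\rho).\tag{14}$$

For the double integral, this follows from (2) with $\psi=\phi$, (3) and Lemma 1(b). The same facts bound the variance of $\phi$ on $I_j$ and the differences between its averages on adjacent unit intervals. Summing these differences from $I_0$ to $I_j$, and using the monotonicity of $\bar w$, bounds the first term.

Next we show that, for $-\rho\le j<\rho$,

$$\Big|\int_{I_j}(\phi-\bar\phi)\,d\nu_1\Big|\le\Xi_j\,(h^{-1/4}N_j+\epsilon h^{-1/2}),\tag{15}$$

where $\Xi_j$ does not depend on $\phi$, and $E\Xi_j^2\le C\sigma_j^2$ with $\sigma_j^2=L\epsilon^2w_M(j)+n^{-8}$.

Let $E_l$ denote averaging over dyadic cells of length $2^{-l}$ in $I_j$. The definition of $N_j$ gives $\|\phi-E_l\phi\|_{L^2(I_j)}\le2^{-l/4}N_j$. Hence

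$$\Big|\int_{I_j}(E_{l+1}\phi-E_l\phi)\,d\nu_1\Big|\le2^{-l/4}N_j\Big(\sum_{|I|=2^{-l-1}}\frac{\nu_1(I)^2}{|I|}\Big)^{1/2}.$$

For $2^{-l}>h$, (12) shows that the last factor has root mean square at most $C2^{l/2}\sigma_j$. Summing over these $l$, and adding the term $|\nu_1(I_j)|N_j$ for the average over $I_j$, gives a contribution of the form (15).

Now let $I$ be a cell of length $h$, and $\phi_I$ the average of $\phi$ on it. By (7), $\phi$ is within $C\epsilon$ of a quadratic polynomial on $I$, and their derivatives are within $C\epsilon/h$. Equivalence of norms on such polynomials gives

$$h\sup_I|\phi'|\le Ch^{-1/2}\|\phi-\phi_I\|_{L^2(I)}+C\epsilon.$$

Integration by parts bounds $|\int_I(\phi-\phi_I)\,d\nu_1|$ by $h\sup_I|\phi'|$ times

$$\zeta_I=|\nu_1(I)|+h^{-1}\int_I|\nu_1(I\cap(-\infty,t])|\,dt.$$

By (12), $E\sum_I\zeta_I^2\le C\sigma_j^2$. The Cauchy–Schwarz inequality over the $1/h$ cells completes the proof of (15).

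With probability tending to one, $\Xi_j\le L\sigma_j$ for all these $j$, and no report lies outside $(-\rho,\rho]$. Since $|\phi(t)|\le C(1+t^2)$, we have $N_j\le L$, and the integral of $|\phi-\bar\phi|p_M$ outside this interval is at most $K^{-10}$. The measure $\nu_1$ has total mass zero, so (13)–(15) give

$$D\le L\epsilon h^{-1/4}\sqrt D+L\epsilon^2h^{-1/2},\qquad\text{whence}\qquad\sqrt D\le L\epsilon h^{-1/4}.$$

Let $Q=[-A^2-2,A^2+2]$. The embedding $W^{1/4,2}(Q)\subset L^4(Q)$ (Di Nezza, Palatucci and Valdinoci (2012)) and (14) give $\|\phi-\bar\phi\|_{L^4(Q)}\le L\epsilon h^{-1/4}$. Polynomial approximation on intervals of length $r=h^{7/8}$ then gives

$$\sup_Q|\phi-\bar\phi|\le Lr^{-1/4}\epsilon h^{-1/4}+Cd_nr^\gamma\le L\epsilon h^{-15/32}.$$

Also, by (14), $\int|\phi-\bar\phi|\,\Omega\,\bar w\le L\sqrt D+K^{-10}$. Since $Lh^{1/32}\to0$, we conclude that, with probability tending to one,

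$$\sup_Q|\phi-\bar\phi|+\int|\phi-\bar\phi|\,\Omega\,\bar w\le\omega,\qquad\omega:=\epsilon h^{-1/2}.\tag{16}$$

We condition on this event from now on.

*Step 3: a half-order correction.* Let $k$ be a smooth even probability density supported in $[-1,1]$, and $k_h=h^{-1}k(\cdot/h)$. Define

$$z_h=-(8\pi)^{-1/2}\,|\cdot|^{-1/2}*k_h'.$$

By scaling, $|z_h(t)|\le C(h+|t|)^{-3/2}$ and $|z_h'(t)|\le C(h+|t|)^{-5/2}$. The bilinear form

$$\mathcal E(\phi,\psi)=(2\pi)^{-1/2}\iint_{s<t}\nabla\phi\,\nabla\psi\,(t-s)^{-3/2}$$

has Fourier multiplier $2|\xi|^{1/2}$, while $|t|^{-1/2}$ has Fourier transform $\sqrt{2\pi}\,|\xi|^{-1/2}$. Thus $\mathcal E(\tilde\phi,z_h)=\int\tilde\phi'k_h$ for compactly supported Lipschitz $\tilde\phi$.

Let $\chi$ be smooth, equal to one on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Put $\psi_x(t)=(z_h\chi)(t-x)$. We claim that, uniformly for $|x|\le A^2$,

$$\int\psi_x\,(p_{\hat M}-p_M)=p_{\hat M}(x)\,(k_h*\phi')(x)+O(\epsilon/h).\tag{17}$$

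To shorten notation, take $x=0$ and $\psi=\psi_0$. Note that $\|\psi\|_1\le Ch^{-1/2}$ and $\omega h^{-1/2}=\epsilon/h$.

In (2), pairs $(s,t)$ not both in $[-2,2]$ contribute $O(\omega\|\psi\|_1)$, by (4) and (16). For the other pairs, (3) and Lemma 1(b) give

$$\int_0^1q_v(s,t)\,dv=\frac{\bar p+O(|s|+|t|)}{\sqrt{2\pi}\,(t-s)^{3/2}},\qquad\bar p=\int_0^1p_{M_v}(0)\,dv.$$

The error term contributes at most

$$C\omega\iint_{[-2,2]^2}|\nabla\psi|\,\frac{|s|+|t|}{|t-s|^{3/2}}\le C\omega h^{-1/2}.$$

To check the last bound, assume $|s|\le|t|$ and put $a=h+|s|$. The range $|t-s|\le a/2$ contributes at most $Ca^{-1}$ to the integral in $t$, by the bound on $z_h'$. The remaining range contributes at most $Ca^{-3/2}$, by the bound on $z_h$. Now integrate in $s$.

Extend $\phi-\bar\phi$ from $[-2,2]$ to a compactly supported Lipschitz function $\tilde\phi$ with $|\tilde\phi|\le\omega$. Replacing the main term by $\bar p\,\mathcal E(\tilde\phi,\psi)$ costs $O(\omega\|\psi\|_1)$. Replacing $\psi$ by $z_h$ costs $O(\omega)$, because $z_h(1-\chi)$ and its derivative have bounded $L^1$ norms. This proves (17) with $\bar p$ in place of $p_{\hat M}(0)$.

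Finally, apply (2) on $[v,1]$ with test function $k_h$. Since $\iint|\nabla k_h|\,|t-s|^{-3/2}\le Ch^{-1/2}$, (4) and (16) give

$$\Big|\int k_h\,(p_{\hat M}-p_{M_v})\Big|\le C\omega h^{-1/2}\le Ch.$$

These densities are uniformly Lipschitz, so $|\bar p-p_{\hat M}(0)|\le Ch$. Also $|(k_h*\phi')(0)|\le C\omega/h$. The product is $O(\omega)$, and (17) follows.

*Step 4: the crossing point.* Estimate $M'(x)$ by

$$\tilde\mu(x)=(k_h*\hat M')(x)+\frac{\int\psi_x\,d\hat P_2-\int\psi_x\,p_{\hat M}}{p_{\hat M}(x)}.$$

By (7), $|k_h*M'-M'|\le Cd_nh^{\gamma-1}\le C\epsilon/h$. Hence (17) gives

$$\tilde\mu(x)=M'(x)+\frac{\int\psi_x\,d\nu_2}{p_{\hat M}(x)}+O(\epsilon/h).$$

The denominator is bounded away from zero for $|x|\le A^2$. Integration by parts, Minkowski's inequality and (12) bound the root mean square of the numerator by

$$C\epsilon\int(h+|u|)^{-5/2}(|u|^{1/2}+\epsilon)\,du\le C\epsilon/h.$$

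Now set

$$\tilde t=-A^2+\operatorname{Leb}\{|x|\le A^2:\tilde\mu(x)>0\},\qquad T_n=x_0+n^{-1/3}\tilde t.$$

The error $|\tilde t-\vartheta_M|$ is at most the measure of the set on which $\tilde\mu$ and $M'$ differ in sign. Since $|M'(x)|\ge|x-\vartheta_M|/A$, Chebyshev's inequality gives, conditionally on the first two groups,

$$E|\tilde t-\vartheta_M|\le\int\min\Big\{1,\frac{C(\epsilon/h)^2}{(x-\vartheta_M)^2}\Big\}dx\le C\epsilon/h.$$

The events on which we conditioned have probability tending to one uniformly over $V$, and $n^{-1/3}\epsilon/h\asymp r_n$. Part (ii) follows, and the theorem is proved. ∎
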